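\documentclass[preprint,nobibnotes,nofootinbib]{revtex4-2}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\vecx}{\bm{x}}
\newcommand{\vecy}{\bm{y}}
\newcommand{\vecones}{\bm{1}}
\newcommand{\matL}{\bm{L}}
\newcommand{\matU}{\bm{U}}
\newcommand{\matI}{\bm{I}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Zero-Deficiency Prefix Sums via Setting One Input Aside}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Sobczyk and Zouzias: for all integers
$2\le s<n$, there is a recursive zero-deficiency prefix circuit on $n$ inputs
with fan-out at most $s$ per level and depth at most $s\lceil\log_s n\rceil-1$,
whose connections can be tested in $O(\log n)$ arithmetic steps. Their finer
depth bound is proved as well. The idea is to set the last input aside before
forming blocks, in every recursive call. A single rule then covers all lengths,
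the fan-out needs no correction, and zero-deficiency follows without computing
the size of any layer.
\end{abstract}

\maketitle

\section{Introduction}

Let $\circ$ be an associative operation, not necessarily commutative. The prefix
problem on inputs $\vecx(1),\ldots,\vecx(n)$ asks for the $n$ values
\begin{align*}
  \vecy(i)=\vecx(1)\circ\cdots\circ\vecx(i),\qquad 1\le i\le n.
\end{align*}
A circuit for this problem is measured by its size $S(n)$, its depth $D(n)$, and
its fan-out. The serial circuit has $S(n)=D(n)=n-1$. The classical circuits of
Ofman~\cite{ofman}, Ladner and Fischer~\cite{lf}, and Brent and Kung~\cite{bk}
combine linear size with logarithmic depth. Snir~\cite{snir} proved that
$S(n)+D(n)\ge 2n-2$ always holds, and the case of equality is called
\emph{zero-deficiency}.

Table~\ref{table:previous} lists some circuits with this property. Zhu, Cheng,
and Graham~\cite{zcg} found their least depth when the fan-out is unrestricted.
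Sheeran and Parberry~\cite{sp} built circuits of maximum width for a given depth
and fan-out, and Lin and Hung~\cite{lh} gave another construction for fan-out two.
Sobczyk and Zouzias~\cite{sz}, guided by a Kronecker product identity, proposed a
recursive family with block size $s$. Their main theorem asserts
zero-deficiency, fan-out $s$, LOGTIME-uniformity, and an explicit depth bound,
which is at most $1.893\log n+O(1)$ for $s=3$.

Sergeev~\cite{sergeev} then showed that the least depth for fixed fan-out $s$ is
$\log_{\alpha_s}n\pm O(1)$, where $\alpha_s$ is the positive root of
$x^s=2+x+\cdots+x^{s-2}$. For $s\ge3$ this improves the leading constant
of~\cite{sz}. His argument uses the structure theory of zero-deficiency circuits
and a two-parameter recurrence for pairs of trees. It leaves the additive
constant unspecified and does not address uniformity.

\begin{table}[htb]
\centering
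\caption{Zero-deficiency prefix circuits.}
\label{table:previous}
\small
\setlength{\tabcolsep}{8pt}
\begin{tabular}{rrl}
\hline
Depth & Fan-out & Reference\\
\hline\hline
$n-1$ & $2$ & Serial circuit\\
$2\log n+O(1)$ & $O(\log n)$ & Snir~\cite{snir}\\
$\approx1.44\log n$ & $O(\log n)$ & Zhu--Cheng--Graham~\cite{zcg}\\
$\lfloor\log n\rfloor+\lfloor\log(2n/3)\rfloor$ & $2$
  & Sheeran--Parberry~\cite{sp}, Lin--Hung~\cite{lh}\\
$\log_{\alpha_s}n\pm O(1)$ & $s$
  & Sheeran--Parberry~\cite{sp}, Sergeev~\cite{sergeev}\\
$\le s\lceil\log_s n\rceil-1$ & $s$
  & Sobczyk--Zouzias~\cite{sz}; reproved in Thm.~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
We give a simpler proof of the main theorem of~\cite{sz}
(Theorem~\ref{thm:main}, both there and here). We keep its three-layer block
recursion, but the last input never belongs to a block, and the totals of
\emph{all} blocks enter the recursive call. This has three effects.
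\begin{itemize}
\item There are no exceptional lengths. The recursion of~\cite{sz} can reach
fan-out $s+1$ and is corrected afterwards, by a step that misses some lengths
(see Section~\ref{sec:circuits}). Here that step is not needed.
\item Zero-deficiency needs no size formulas. Each wire left out of the recursive
call adds exactly two to $S+D$, and the only base case is a single wire.
\item The finer depth bound of~\cite{sz} is exactly the depth of our circuit on
$n+1$ inputs, so it can be read off the recursion.
\end{itemize}
The proof relies on no earlier result, but its ingredients have precedents.
Snir's circuits~\cite{snir} end in a serial tail that runs while the other
outputs are being completed. The correction in~\cite{sz} detaches the last input
once, outside the recursion, and spends an extra level on it.
Sergeev~\cite{sergeev} bounds the width from below by restricting the path from
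the first input to the last output to fan-out two. Our count of gates is a local
form of the one in~\cite{zcg}.

We also include a direct proof of the Kronecker identity
(Theorem~\ref{thm:kron}), although Theorem~\ref{thm:main} does not use it. We do
not revisit the application to quantum adders.

\paragraph{Notation.}
A circuit acts on wires $1,\ldots,n$, where wire $i$ starts with $\vecx(i)$ and
must end with $\vecy(i)$. For $i<j$, the \emph{gate} $i\to j$, with source $i$
and target $j$, replaces the value $v_j$ on wire $j$ by $v_i\circ v_j$. A
\emph{level} is a set of simultaneous gates with distinct targets. The size counts
gates and the depth counts levels. As in~\cite{sz}, fan-out is measured per
level and includes the wire itself: a wire that is the source of $g$ gates of a
level has fan-out $g+1$ there.

Following~\cite{sz}, a family is \emph{LOGTIME-uniform} if, given $n,s,t,i,j$,
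one can decide in $O(\log n)$ steps whether level $t$ contains the gate $i\to j$.
No machine model is spelled out there. We count a comparison or an arithmetic
operation on $O(\log n)$-bit integers as one step.

Put $h_s(n)=\lceil n/s\rceil-1$. Starting from $n$, apply $h_s$ until the value
is at most $s$. We write $h_s^*(n)$ for the number of applications and $r_s(n)$
for the final value.\footnote{The formula printed for $h_s^*$ in~\cite{sz} stops
one application earlier. Ours is the version used in the proof there, and the one
required by the condition $r_s(n)\le s$ stated there.}
The matrices $\matL_n$ and $\matU_n$ are the $n\times n$ lower and upper
triangular all-ones matrices, and a superscript ``$-$'' removes the diagonal.
The identity matrix is $\matI_n$ and the all-ones vector is $\vecones_n$.
Finally, $[P]$ is $1$ if $P$ holds and $0$ otherwise, and $\log$ means $\log_2$.

\section{Kronecker products}

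The identity of~\cite{sz} expresses the rule for comparing two-digit numbers.

\begin{theorem}\label{thm:kron}
If $n=n_1n_2$ for positive integers $n_1,n_2$, then
\begin{align*}
  \matL_n
  =\matI_{n_1}\otimes\matL_{n_2}
    +\matL^-_{n_1}\otimes\vecones_{n_2}\vecones_{n_2}^\top
  =\matL_{n_1}\otimes\matL_{n_2}+\matL^-_{n_1}\otimes\matU^-_{n_2},
\end{align*}
and $\matU_n=\matU_{n_1}\otimes\matU_{n_2}+\matU^-_{n_1}\otimes\matL^-_{n_2}$.
\end{theorem}
\begin{proof}
For $0\le p,p'<n_1$ and $1\le q,q'\le n_2$, the entry of $\matL_n$ in row
$pn_2+q$ and column $p'n_2+q'$ is
\begin{align*}
  [p=p'][q\ge q']+[p>p']=[p\ge p'][q\ge q']+[p>p'][q<q'].
\end{align*}
The two sides are the entries of the two decompositions. Transposing gives the
formula for $\matU_n$.
\end{proof}

\section{Constructing prefix circuits}\label{sec:circuits}

\paragraph{Identifying the extra fan-out.}
The circuit of~\cite{sz} cuts all $n$ inputs into blocks of size $s$ and recurses
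on all block totals but the last. The final output of the recursive call must
then be sent to every wire of the last block. When $s$ divides $n$, this gives
fan-out $s+1$. The correction in~\cite{sz} is made once, when $n$ is a power of
$s$, but the excess can arise in any call. For example, with $s=2$, both $30$ and
$29$ inputs lead to a call of the even length $14$. We avoid the excess by
sending the final output of each recursive call to exactly one gate.

\paragraph{One rule for every length.}
Fix $s\ge2$. The circuit $C_1$ is a single wire, with no gates and no levels. For
$n\ge2$, \emph{set wire $n$ aside} and cut the wires $1,\ldots,n-1$ into
consecutive blocks of size $s$, the last of which may be shorter. There are
$m=\lceil(n-1)/s\rceil\le n/2$ blocks. The first has size $b=\min\{s,n-1\}$, and
none is longer. Call the last wire of each block its \emph{leader}, so the
leaders are $n-1$ and the multiples of $s$ below $n$. The circuit $C_n$ has three
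layers.
\begin{enumerate}
\item In $b-1$ levels, run the serial circuit in all blocks at once. Level $t$
has a gate from the $t$-th wire of each block to its $(t+1)$-th wire, if there
is one.
\item Run $C_m$ on the leaders.
\item In one level, give each non-leader outside the first block a gate from the
nearest leader on its left. This includes the gate $(n-1)\to n$.
\end{enumerate}
Figure~\ref{fig:example} shows an example.

\begin{figure}[htb]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{ccl}
\hline
Layer & Level & Gates\\
\hline
1 & 1 & $1\to2,\quad 4\to5,\quad 7\to8$\\
  & 2 & $2\to3,\quad 5\to6$\\
2 & 3 & $3\to6$\\
  & 4 & $6\to8$\\
3 & 5 & $3\to4,\quad 3\to5,\quad 6\to7,\quad 8\to9$\\
\hline
\end{tabular}
\caption{The circuit $C_9$ for $s=3$. The leaders are $3,6,8$, and
$S+D=11+5=2\cdot9-2$.}
\label{fig:example}
\end{figure}

The following statement includes the range $n\ge4$, $2\le s\le n/2$
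of~\cite{sz}.

\begin{theorem}\label{thm:main}
For integers $2\le s<n$, the circuits $C_n$ form a LOGTIME-uniform family of
recursive zero-deficiency prefix circuits, with fan-out at most $s$ per level and
depth
\begin{align*}
  D(n)\le s\,h_s^*(n)+r_s(n)\le s\lceil\log_s n\rceil-1.
\end{align*}
\end{theorem}
\begin{proof}
We prove the first three properties below for all $n\ge1$, by induction. They are
trivial for $C_1$.

\emph{Correctness.} Layer 1 finishes the first block and puts each block total on
its leader. Layer 2 therefore puts $\vecy(p)$ on every leader $p$. Any remaining
wire $i$ holds $\vecx(p+1)\circ\cdots\circ\vecx(i)$, where $p$ is the nearest
leader on its left, and Layer 3 turns this into $\vecy(i)$.

\emph{Fan-out.} In Layer 1, a wire is the source of at most one gate. In Layer 3,
the last leader feeds only wire $n$, and every other leader feeds the at most
$s-1$ non-leaders of the next block. Layer 2 is covered by induction.

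\emph{Zero-deficiency.} Charge each gate of Layer 1 to its source and each gate
of Layer 3 to its target. No leader is charged. Each of the $n-m$ non-leaders is
charged twice, except for wire $n$ and the $b-1$ in the first block, which are
charged once. The $b$ levels of Layers 1 and 3 make up for these $b$ missing
charges. Hence
\begin{align*}
  S(n)+D(n)=S(m)+D(m)+2(n-m)=2n-2.
\end{align*}

\emph{Depth.} We have $D(1)=0$ and, for $n\ge2$,
\begin{align}\label{eq:depth}
  D(n)=\min\{s,n-1\}+D\bigl(\lceil(n-1)/s\rceil\bigr),
\end{align}
so $D$ is non-decreasing, by induction. Equation~\eqref{eq:depth} says that
$D(n+1)$ equals $n$ for $n\le s$, and $s+D(h_s(n)+1)$ for $n>s$. Thus
\begin{align*}
  D(n)\le D(n+1)=s\,h_s^*(n)+r_s(n).
\end{align*}
It also gives $D(u)\le s+D(s^{j-1})$ whenever $j\ge1$ and $u\le s^j+1$. For
$n>s$ we have $k=\lceil\log_s n\rceil\ge2$, and applying this for $j=k,\ldots,2$
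yields $D(n+1)\le(k-1)s+D(s)=ks-1$.

\emph{Uniformity.} To test for the gate $i\to j$ in level $t$, first compute
$d=D(n)$ from~\eqref{eq:depth}, and reject unless $1\le t\le d$ and
$1\le i<j\le n$. Then follow the three layers.
\begin{enumerate}
\item If $t<b$, accept exactly when $j=i+1<n$ and $i\equiv t\pmod s$.
\item If $b\le t<d$, reject unless $i$ and $j$ are both leaders. If they are,
repeat with $(n,d,t,i,j)$ replaced by
$(m,\,d-b,\,t-b+1,\,\lceil i/s\rceil,\,\lceil j/s\rceil)$.
\item If $t=d$, accept exactly when $i=n-1$, or when $s$ divides $i$ and
$j<\min\{i+s,n-1\}$.
\end{enumerate}
Since $m\le n/2$, both the computation of $d$ and this loop take at most $\log n$
rounds of $O(1)$ steps each.
\end{proof}

The depth is unchanged if it is defined as the largest number of gates on a path.
Indeed, by induction, some path from input $1$ to output $n$ meets a gate in every
level: it runs along the first block, crosses $C_m$ from the first leader to the
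last, and ends with the gate $(n-1)\to n$.

\paragraph{Choosing the block size.}
For $s=3$, Theorem~\ref{thm:main} gives fan-out three and depth at most
$3\lceil\log_3 n\rceil-1\le1.893\log n+2$, the case highlighted in~\cite{sz}.
For $s=2$, Equation~\eqref{eq:depth} gives $D(2)=1$, $D(3)=2$, and
$D(n)=2+D(\lfloor n/2\rfloor)$ for $n\ge4$. Therefore
\begin{align*}
  D(n)=\lfloor\log n\rfloor+\lfloor\log(2n/3)\rfloor\qquad(n\ge2).
\end{align*}
This is the least possible depth of a zero-deficiency circuit with fan-out
two~\cite{sp,lh} (see~\cite{sergeev} for the formula), so the same rule recovers
that optimum for every $n\ge2$.

\section{Conclusion}

Setting one input aside in each recursive call gives the theorem of Sobczyk and
Zouzias by an induction with no exceptional lengths. The resulting depth is
optimal among zero-deficiency circuits for fan-out two. For larger fan-out it
meets the bounds of~\cite{sz}, but not the asymptotic optimum of~\cite{sergeev}.

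\end{document}
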